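# Species tree estimation without full subset coverage: a connectivity criterion, and data requirements under exchangeable taxon deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Tuple-based methods such as ASTRAL and MP-EST, when solved exactly, are statistically consistent under the multi-species coalescent if taxa are deleted independently of the gene trees and every quartet (or triple) of species can occur in a gene. We ask how much of this coverage is needed, and how many genes.

**Results:** We assume a binary species tree, error-free gene tree topologies, and deletion that is *i.i.d.* across genes and independent of the gene trees.

First, the rooted species tree with its internal branch lengths is identifiable if and only if a certain graph on its internal vertices is connected. A polynomial-time method is then consistent. The equivalence holds for rooted gene trees, and for unrooted gene trees when any four species that can occur together can also occur with a fifth.

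Second, suppose that gene trees are unrooted, each of $n$ species is present independently with probability $p\ge 1/n$, and internal branches have length at least $f\le1$. In the worst case, recovering the unrooted topology takes $\Theta(f^{-2}p^{-3}\log n)$ genes, whereas treating quartets separately gives the factor $p^{-4}$. If the internal vertices lie within a fixed distance $D\ge4$ of one another and $f\le D/(4\lceil\log_2n\rceil)$, the requirement is $\Theta(f^{-2}p^{-2}\log n)$, with constants depending on $D$. Both rates are attained in polynomial time and have analogues for all exchangeable deletion models.

**Conclusions:** Gene tree frequencies carry branch length information that can substitute for missing coverage. Under the conditions above, it can resolve groups of species that never occur together in a gene.

**Keywords:** Species tree, Multi-species coalescent, Missing data, Identifiability, Sample complexity, ASTRAL

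## Background

Incomplete lineage sorting makes gene trees differ from the species tree, and the multi-species coalescent (MSC) is the standard model of this discordance [1]. Summary methods such as ASTRAL [2] and MP-EST [3] converge to the species tree as the number of complete gene trees grows. In real datasets, however, many genes lack some of the species.

Nute, Chou, Molloy and Warnow [4] studied consistency under random taxon deletion. Their Theorem 4 concerns consistent methods that compute a statistic for each set of $\ell$ species from the data on that set alone. It shows that such methods stay consistent under *full subset coverage*, meaning that every set of $\ell$ species has positive probability of occurring in a gene. Their further claim about NJst and ASTRID was later disproved [5], and Asteroid [6] was designed to avoid the bias that missing data cause in those methods.

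Which coverage patterns allow a tree to be determined by the *topologies* of its restrictions is the subject of the theory of decisiveness [7] and terraces [8, 9]. That theory does not settle identifiability under the MSC, where gene tree frequencies also reveal branch lengths.

For finite data, Shekhar, Roch and Mirarab [10] showed that exact ASTRAL needs on the order of $f^{-2}\log n$ complete gene trees, where $f$ is the shortest internal branch length. If each species is present independently with probability $p$, applying their argument to the genes containing each quartet gives $O(f^{-2}p^{-4}\log n)$. In a related model without branch lengths, exact recovery requires $\Omega(n^3)$ randomly sampled quartets, even if none is wrong [11].

We strengthen the consistency theorem of [4] in two ways. Theorem 3 replaces full subset coverage by a connectivity condition, which is necessary and sufficient for recovering the rooted tree with its branch lengths. For unrooted gene trees, necessity assumes that every covered quartet extends to a covered set of five species. Theorem 7 bounds the number of genes from above and below when deletion treats all species alike. The rate is set by how often *triples* of species occur together, and for trees of bounded diameter by how often *pairs* do. Both theorems use new estimators.

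## Methods

### Theoretical framework

**Species trees and depth functions** Let $\mathcal X$ be a set of $n$ species, with $n\ge3$ when gene trees are rooted and $n\ge4$ when they are unrooted. A species tree $\mathcal T=(T,\Theta)$ is a rooted tree $T$ on $\mathcal X$ with a positive finite length, in coalescent units, on each branch joining two internal vertices. One lineage is sampled per species, so pendant lengths play no role. The model tree is always binary, but competing trees may have polytomies.

We write $xy$ for the pair $\{x,y\}$, and $h(xy)$ for the distance from the root to the lowest common ancestor $\operatorname{lca}(xy)$. A real function $g$ on pairs is a *depth function* if
$$g(xz)\ge\min\{g(xy),g(yz)\}\quad\text{for all distinct }x,y,z.$$
Equivalently, the minimum of $g$ on each triple is attained at least twice. By the correspondence between rooted trees and ultrametrics [12], species trees correspond one-to-one to depth functions modulo additive constants.

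**Multi-species coalescent** Put $\varphi(t)=\operatorname{sgn}(t)(1-e^{-|t|})$. If the species tree induces a rooted triple with internal length $\ell\ge0$, the matching gene triple has probability $1-\frac23e^{-\ell}$ and the other two have probability $\frac13e^{-\ell}$ each. The same formulas hold for unrooted quartets, with $\ell$ the length of the central path [1, 13].

For a rooted gene tree let $S_{xyz}=\mathbb I_{xy|z}-\mathbb I_{xz|y}$, and for an unrooted one let $S_{xyzw}=\mathbb I_{xy|zw}-\mathbb I_{xz|yw}$. For any function $g$ on pairs put
$$\Delta g(x,y,z,w)=g(xy)+g(zw)-g(xz)-g(yw).$$
Checking the possible induced topologies gives
$$\mathbf E S_{xyz}=\varphi\big(h(xy)-h(xz)\big),\tag{1}$$
$$\mathbf E S_{xyzw}=\varphi\big(\Delta h(x,y,z,w)\big).\tag{2}$$

We also use the following theorem of Allman, Degnan and Rhodes [13, Sections 4 and 5]: *on five or more species, the distribution of unrooted gene tree topologies determines the rooted species tree, binary or not, and all its internal branch lengths.* For a fixed species tree topology, gene tree probabilities are polynomials in the quantities $e^{-\text{length}}$ [13].

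**Taxon-deletion models** A deletion model is any distribution for the set $Y\subseteq\mathcal X$ of species present in a gene. The $m$ genes are *i.i.d.*, and $Y$ is independent of the gene tree. We observe $Y$ and the true topology of the gene tree restricted to $Y$. Given $Y$, this topology follows the MSC on $\mathcal T|Y$ [4, Lemma 2]. Its law therefore depends only on the restriction of $h$ to $Y$, modulo an additive constant.

A set of species is *covered* if it is contained in $Y$ with positive probability. The model $M_{fsc}$ with parameter $k$ requires all sets of size at most $k$ to be covered. Under $M_{iid}$, each species is present independently with probability $p$.

**Definition 1** *For rooted gene trees, a triple of species is **informative** if it is covered. For unrooted gene trees, it is informative if it lies in a covered set of five species. For a set $\mathcal B$ of triples, the graph $\Gamma(T,\mathcal B)$ has the $n-1$ internal vertices of $T$ as its vertices. Each triple in $\mathcal B$, resolved as $xy|z$ in $T$, contributes an edge between $\operatorname{lca}(xy)$ and $\operatorname{lca}(xz)$. The **coverage graph** is $\Gamma(T,\mathcal B)$ with $\mathcal B$ the set of informative triples.*

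**Definition 2** *A deletion model is **exchangeable** if $\Pr(Y=A)$ depends only on $|A|$. For such a model and a set $B$ of $j$ species, put*
$$\pi_j=\Pr(B\subseteq Y,\ |Y|\ge4).$$
*For $D\in(0,\infty]$, let $\mathcal C(n,f,D)$ be the class of binary species trees on $n$ species in which every internal branch has length at least $f$ and any two internal vertices are at distance at most $D$.*

Exchangeable models include $M_{iid}$, mixtures in which $p$ varies between genes, and the model in which each gene contains $k$ uniformly chosen species.

In running times we count arithmetic operations, exponentials and logarithms at unit cost. "Polynomial time" means polynomial in $n$ and $m$. Throughout, $\delta\in(0,1)$.

## Results

We first treat consistency under general deletion models, and then the number of genes needed under exchangeable ones.

### An exact coverage condition

**Theorem 3** *Let $\mathcal T=(T,\Theta)$ be a binary species tree, and consider any deletion model.*

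*(1) If the coverage graph is connected, then no other species tree, binary or not, gives the same distribution of data. Moreover, a polynomial-time method that does not know the deletion model almost surely returns the rooted topology $T$ for all large $m$, with branch lengths converging to $\Theta$.*

*(2) Suppose the coverage graph is disconnected. If gene trees are unrooted, suppose also that every covered set of four species lies in a covered set of five. Then the same distribution of data arises from infinitely many choices of branch lengths on $T$, and also from a non-binary species tree.*

*(3) Suppose gene trees are rooted, all internal branches have length at least $f\le1$, and $H=\max h$. Let $\rho>0$ be such that the triples present with probability at least $\rho$ already give a connected graph. For an absolute constant $C$, a polynomial-time method given $\rho$ returns $T$ with probability at least $1-\delta$ when*
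$$m\ge Cn^2e^{2H}\rho^{-1}f^{-2}\log(n/\delta).$$

For example, let $T=(((a,b),c),d)$, and suppose the rooted genes have only the two species sets $\{a,b,d\}$ and $\{a,c,d\}$. Three binary trees display both $ab|d$ and $ac|d$, and $b$ never occurs with $c$. Yet the coverage graph is connected, so $T$ can be recovered.

The proof uses two lemmas. The first shows that connectivity excludes competing trees of every topology.

**Lemma 4** *Let $\mathcal T$ be binary with internal branch lengths at least $f$, and let $\Gamma(T,\mathcal B)$ be connected. Let $g$ be a depth function and put $u=g-h$. Suppose that $|u(e)-u(e')|\le\varepsilon$ whenever the pairs $e,e'$ lie in a common triple of $\mathcal B$, where $(n-2)\varepsilon<f$. Then the tree defined by $g$ has topology $T$, and each of its branch lengths is within $(n-2)\varepsilon$ of the true one.*

*Proof* Add a constant to $g$ so that $\min u=0$. We claim that if $u(xz)<f$, then $u$ is constant on all pairs with the same lowest common ancestor $v$ as $xz$.

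Let $y\ne x$ descend from the same child of $v$ as $x$. Then
$$g(xy)\ge h(xy)\ge h(xz)+f>g(xz).$$
The minimum of $g$ on $\{x,y,z\}$ is attained twice, so $g(yz)=g(xz)$. Since $h(yz)=h(xz)$, we get $u(yz)=u(xz)$. The same argument now replaces $z$ by any descendant of the other child of $v$, which proves the claim.

Start from a pair with $u=0$. Every internal vertex is reached from the lowest common ancestor of this pair by at most $n-2$ edges of $\Gamma(T,\mathcal B)$. Each edge increases $u$ by at most $\varepsilon$, so $u$ stays below $f$ and the claim applies at every step. Hence $u(e)$ depends only on $\operatorname{lca}(e)$ and lies in $[0,(n-2)\varepsilon]$. Thus $g$ arises from $T$ by changing each internal branch length by at most $(n-2)\varepsilon<f$, which leaves all of them positive. □

The second lemma rests on the closure of depth functions under pointwise minimum, known as the tropical convexity of ultrametrics [14]. The algorithm is a standard propagation of lower bounds, of the kind used for supertrees in [15].

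**Lemma 5** *For each ordered pair $(e,e')$ of distinct pairs lying in a common triple of $\mathcal B$, let $d(e,e')\in[-m,m]$ be a multiple of $1/m$. Among depth functions with values in $\{0,1/m,2/m,\dots,m\}$, one that minimizes*
$$\max_{e,e'}|g(e)-g(e')-d(e,e')|$$
*can be found in polynomial time.*

*Proof* The optimum is one of $\eta=0,1/m,\dots,m$, and we test these in turn. For a given $\eta$ the constraints are
$$g(e)\ge g(e')+d(e,e')-\eta,\qquad g(e')\ge g(e)-d(e,e')-\eta,$$
$$g(xz)\ge\min\{g(xy),g(yz)\}.$$
Start from $g=0$. While some constraint is violated, raise its left side to the value of its right side.

The right sides are nondecreasing in $g$, so by induction the current $g$ lies below every nonnegative solution. If a value exceeds $m$, we can therefore declare $\eta$ infeasible. Each step raises a value by a positive multiple of $1/m$, so within $\binom n2(m^2+1)$ steps we reach either this conclusion or a solution. □

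*Proof of Theorem 3* (1) Let $g$ be the depth function of a species tree with the same distribution of data. By equation (1) for rooted gene trees, and by the theorem of [13] for unrooted ones, $g-h$ is constant on each informative triple. Lemma 4 with $\varepsilon=0$ shows that the two species trees are equal.

The method takes $\mathcal B$ to be the triples that occur in some gene, using only genes with at least five species in the unrooted case. Almost surely this is the set of informative triples for all large $m$, and every covered set occurs infinitely often. The differences $h(e)-h(e')$ within each triple are estimated as follows.

For rooted gene trees, apply $\varphi^{-1}$ to the mean of $S_{xyz}$ over the genes containing $x,y,z$, with $\varphi^{-1}(\pm1)=\pm\infty$. By equation (1), this converges almost surely to $h(xy)-h(xz)$.

For unrooted gene trees, take the first set of five species, in a fixed ordering, that contains the triple and occurs in some gene. Say it occurs in $N$ genes. Let $K_j$ be the compact set of binary species trees on these five species with internal lengths in $[1/j,j]$. For $j=1,\dots,N$, go through the members of $K_j$ whose lengths are multiples of $1/N$. Stop at the first whose 15 gene tree probabilities are all within $N^{-1/3}$ of the observed frequencies, and read the depth differences from it. If there is none, use zeros. This search has polynomial size.

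To see that it converges, choose $j_0$ so that the true restricted tree is interior to $K_{j_0}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the frequencies are almost surely within $N^{-1/3}/2$ of the true probabilities for all large $N$. The probabilities are Lipschitz in the lengths, so the search eventually stops with $j\le j_0$. The gene tree distribution of its output then tends to the true one. By [13], the map from $K_{j_0}$ to distributions is continuous and injective, so by compactness the output tends to the true restricted tree.

In either case, clip the estimates to $[-m,m]$, round them to multiples of $1/m$, and apply Lemma 5 to the resulting numbers $d(e,e')$. Let $\alpha$ be their largest error, so that $\alpha\to0$ almost surely. Once $m\ge\max h$, the depth function $\lfloor mh\rfloor/m$ is a candidate with objective value at most $\alpha+1/m$. The minimizer therefore satisfies the difference bound of Lemma 4 with
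$$\varepsilon=2\alpha+1/m.\tag{3}$$
This tends to zero, so Lemma 4 completes part (1).

(2) Let $K$ be the set of internal vertices outside the root's component of the coverage graph. Let $t^*$ be the least length of a branch whose upper end is outside $K$ and whose lower end is in $K$. For $0\le t\le t^*$, put
$$h_t(e)=h(e)-t\,\mathbb I_{\{\operatorname{lca}(e)\in K\}}.$$
Branches entering $K$ from above shrink by $t$, and no other branch shrinks. The functions $h_t$ thus define distinct species trees. These have topology $T$ for $t<t^*$, and at least one branch is contracted at $t=t^*$.

Let $Y$ have positive probability and be large enough to admit more than one gene tree topology. By hypothesis, every triple in $Y$ is informative. Two pairs in $Y$ that share a species therefore have lowest common ancestors that are equal or adjacent in the coverage graph. Hence the lowest common ancestors of all pairs in $Y$ lie in one component. So $h_t-h$ is constant on the pairs in $Y$, and the law of the observed gene tree does not depend on $t$.

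(3) Run the method of part (1) on the triples seen at least $\rho m/2$ times. For large $C$, the Chernoff and Hoeffding bounds show that two events hold together with probability at least $1-\delta$. Every triple present with probability at least $\rho$ is used, and every mean of $S_{xyz}$ that is used is within $fe^{-H-1}/(8n)$ of its expectation.

Since $\varphi'\ge e^{-H-1}$ on $[-H-1,H+1]$ and $m\ge\max\{H,8n/f\}$, we get $\alpha\le f/(4n)$. Equation (3) gives $(n-2)\varepsilon<f$, and Lemma 4 applies. □

**Corollary 6** *(1) For rooted gene trees, every binary species tree can be estimated consistently in polynomial time if the $\binom{n-1}2$ triples containing one fixed species are covered.*

*(2) For unrooted gene trees, the same holds for the unrooted topology and its internal branch lengths if the $\binom{n-2}2$ quartets containing two given species are covered.*

*In particular, these conclusions hold under $M_{fsc}$ with $k\ge3$ and $k\ge4$, respectively.*

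*Proof* (1) Let $s$ be the fixed species. The triple $\{x,y,s\}$ puts $\operatorname{lca}(xy)$, $\operatorname{lca}(xs)$ and $\operatorname{lca}(ys)$ in one component. As $x$ and $y$ vary, this connects the graph.

(2) Let $r,s$ be the given species. Root the unrooted species tree, and each gene tree containing $r$, at the neighbor of $r$, and delete $r$. Up to a constant, the new depth function is $h(xy)-h(xr)-h(yr)$. Equation (2) with $w=r$ is then equation (1) for the rerooted trees. The consistency proof for rooted gene trees used no other property of their distribution, so part (1) applies. □

Thus $O(n^2)$ covered sets replace the $\binom n3$ or $\binom n4$ required in [4]. This order is best possible for a set of triples whose graph is connected for every $T$, since a pair lying in no triple gives an isolated vertex when it is a cherry.

### Data requirements under exchangeable deletion

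From here on gene trees are unrooted, and a method *succeeds* if it returns the unrooted topology of $T$.

**Theorem 7** *There are absolute constants $C,c>0$ such that the following hold for $0<f\le1$ and every exchangeable deletion model with $\Pr(|Y|\ge4)>0$.*

*(1) A polynomial-time method succeeds with probability at least $1-\delta$ on every tree in $\mathcal C(n,f,\infty)$ when*
$$m\ge\frac{C\log(n/\delta)}{f^2\pi_3}.$$

*(2) For $D<\infty$, a polynomial-time method given $f$ and $D$ succeeds with probability at least $1-\delta$ on every tree in $\mathcal C(n,f,D)$ when*
$$m\ge\frac{Ce^{4D}\log(n/\delta)}{f^2\pi_2}.$$

*(3) Let $n\ge48$, $4\le D\le\infty$ and $f\lceil\log_2n\rceil\le D/4$. Any method that succeeds with probability at least $1/2$ on every tree in $\mathcal C(n,f,D)$ needs*
$$m\ge\frac{c\log n}{f^2(\pi_3+e^{-D/4}\pi_2)}.$$

The restriction on $f$ in part (3) costs only a constant factor, because the class is empty unless $f(\lceil\log_2n\rceil-1)\le D$.

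**Summary statistics** Both methods average over whichever other species a gene happens to contain. For distinct species define
$$U_{xw}(y)=\operatorname*{avg}_{z}\varphi(\Delta h(x,y,z,w)),\qquad A(xy)=\operatorname*{avg}_{z,w}\varphi(\Delta h(x,y,z,w)).$$
Here and below, averages run over the choices that make $x,y,z,w$ distinct.

To estimate $U_{xw}(y)$, take the genes that contain $x,y,w$ and have at least four species. In each, average $S_{xyzw}$ over the species $z$ present. Let $\hat U_{xw}(y)$ be the mean over these genes, or zero if there are none. Define $\hat A(xy)$ in the same way from the genes that contain $x,y$ and have at least four species. Both $A$ and $\hat A$ are symmetric in $x,y$, because $S_{yxwz}=S_{xyzw}$.

**Lemma 8** *There is an absolute constant $C_0$ with the following property for $0<\varepsilon\le1$. If $m\pi_3\ge C_0\varepsilon^{-2}\log(n/\delta)$, then $\|\hat U-U\|_\infty\le\varepsilon$ with probability at least $1-\delta$. The same holds for $\hat A-A$ with $\pi_2$ in place of $\pi_3$.*

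*Proof* Let $B$ be the set of $j\in\{2,3\}$ fixed species. Condition on $B\subseteq Y$ and $|Y|\ge4$, and draw $4-j$ further species uniformly without replacement from $Y\setminus B$. By exchangeability they form a uniform sample from $\mathcal X\setminus B$, and they are independent of the gene tree. By equation (2), each qualifying gene therefore contributes a value in $[-1,1]$ with the required mean.

Fewer than $m\pi_j/2$ genes qualify with probability at most $e^{-m\pi_j/8}$. Otherwise, Hoeffding's inequality bounds the probability of an error above $\varepsilon$ by $2e^{-m\pi_j\varepsilon^2/4}$. A union bound over at most $n^3$ statistics finishes the proof. □

**Estimation from triples** The statistic $U_{xw}$ orders the species along the path from $x$ to $w$, much as average scores order items in ranking from pairwise comparisons [16].

*Proof of Theorem 7(1)* Fix $x,w$ and put $t(z)=h(zw)-h(xz)$. Up to a constant, $t(z)$ is the position at which $z$ attaches to the path from $x$ to $w$. Since $\Delta h(x,y,z,w)=t(z)-t(y)$ and $\varphi(0)=0$,
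$$U_{xw}(y)=\frac1{n-3}\sum_{z\ne x,w}\varphi\big(t(z)-t(y)\big).\tag{4}$$
For each pairing of four species, define
$$R(ab|cd)=|U_{ab}(c)-U_{ab}(d)|+|U_{cd}(a)-U_{cd}(b)|.$$

Suppose $T$ displays $ab|cd$, with central path $Q$ of length $\ell\ge f$. Then $c$ and $d$ attach to the path from $a$ to $b$ at the same vertex, as do $a$ and $b$ on the path from $c$ to $d$. Hence $R(ab|cd)=0$.

The path from $a$ to $c$ contains $Q$, and $b$ and $d$ attach to it at the first and last vertex of $Q$. By (4),
$$U_{ac}(b)-U_{ac}(d)=\frac1{n-3}\sum_{z\ne a,c}\Big[\varphi(t(z)-t(b))-\varphi(t(z)-t(d))\Big].$$
Every term is nonnegative. If $z$ attaches at a vertex of $Q$, its term is $\varphi(s)+\varphi(\ell-s)$ for some $s\in[0,\ell]$. This is at least $\varphi(\ell)$, by concavity of $\varphi$ on $[0,\infty)$.

After the vertices of $Q$ are removed from $T$, the species $a,b,c,d$ lie in four different components. Every species outside the components of $a$ and $c$ contributes a term of at least $\varphi(\ell)$ to the sum above. Likewise, every species outside the components of $b$ and $d$ contributes such a term to the sum for $U_{bd}(a)-U_{bd}(c)$. Each species is thus counted at least once, and
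$$R(ac|bd)\ge\frac n{n-3}\varphi(\ell)\ge f/2.$$
The same bound holds for $R(ad|bc)$.

Apply Lemma 8 with $\varepsilon=f/20$. Every estimate of $R$ is then within $f/5$ of its true value, so the pairing with the smallest estimate is correct for every quartet. A binary tree can be rebuilt from its full set of quartets in polynomial time [12]. □

**Estimation from pairs** Within one gene, the quantity averaged in $\hat A$ is an affine function of the quartet distance of Rhodes [17]. We recover the tree by inverting the nonlinear map from $h$ to $A$. This is convex moment matching, as used for degree sequences in [18]; see also [19] for convex fitting of distances to noisy comparisons. The main task is to bound the error in every entry, uniformly in $n$.

Let $V$ be the space of functions $u$ on pairs with $\sum_{y\ne x}u(xy)=0$ for all $x$. Put $\langle u,v\rangle=\operatorname{avg}_{xy}u(xy)v(xy)$ and $\|u\|^2=\langle u,u\rangle$. For any function $u$ on pairs, with row sums $r_x=\sum_{y\ne x}u(xy)$, define
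$$(\Pi u)(xy)=u(xy)-\frac{r_x+r_y}{n-2}+\frac{\sum_zr_z}{(n-1)(n-2)}.$$
The linear map $\Pi$ takes values in $V$ and fixes $V$. It satisfies $\Delta\Pi u=\Delta u$ and, since $n\ge4$, $\|\Pi u\|_\infty\le6\|u\|_\infty$.

Let $\kappa=e^{-D}$. Let $\psi$ equal $\varphi$ on $[-D,D]$ and continue linearly with slope $\kappa$ outside this interval. Then $\psi$ is odd and continuously differentiable, with $\kappa\le\psi'\le1$. Define
$$F(g)(xy)=\operatorname*{avg}_{z,w}\psi(\Delta g(x,y,z,w)).$$
Exchanging $y$ and $z$ changes the sign of $\Delta g$, so $F$ takes values in $V$. For a tree in $\mathcal C(n,f,D)$ we have $|\Delta h|\le D$, and hence $F(\Pi h)=A$.

**Lemma 9** *For $g,g'\in V$, put $u=g-g'$ and $\eta=F(g)-F(g')$. Then*
$$\kappa\|u\|^2\le\langle\eta,u\rangle\le3\|u\|^2\qquad\text{and}\qquad\|u\|_\infty\le14\kappa^{-2}\|\eta\|_\infty.$$

*Proof* Write $\varepsilon=\|\eta\|_\infty$. We have
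$$\eta(xy)=\operatorname*{avg}_{z,w}\gamma\,\Delta u,\qquad\text{where }\ \gamma=\gamma(x,y,z,w)=\int_0^1\psi'(\Delta g'+s\Delta u)\,ds\in[\kappa,1].\tag{5}$$
Each of the exchanges $y\leftrightarrow z$ and $x\leftrightarrow w$ changes the sign of $\Delta u$ and leaves $\gamma$ unchanged. We bound $u$ first on average, then in each row, and then in each entry.

*Step 1: all pairs.* Averaging over the two exchanges gives
$$\langle\eta,u\rangle=\operatorname*{avg}_{x,y,z,w}\gamma\,\Delta u\cdot u(xy)=\tfrac14\operatorname*{avg}_{x,y,z,w}\gamma\,(\Delta u)^2.$$
For fixed $x,y$, the zero row sums give
$$\operatorname*{avg}_{z}u(xz)=\operatorname*{avg}_{w}u(yw)=-\frac{u(xy)}{n-2},\qquad\operatorname*{avg}_{z,w}u(zw)=\frac{2u(xy)}{(n-2)(n-3)}.$$
Hence $\operatorname{avg}_{z,w}\Delta u=\frac{n-1}{n-3}u(xy)$. The same symmetrization with $\gamma$ replaced by 1 now yields
$$\tfrac14\operatorname*{avg}_{x,y,z,w}(\Delta u)^2=\frac{n-1}{n-3}\|u\|^2.$$
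Since $1\le\frac{n-1}{n-3}\le3$, the first assertion follows. In particular, $\|u\|\le\varepsilon/\kappa$.

*Step 2: one row.* Fix $x$ and let $\sigma_x^2=\operatorname{avg}_yu(xy)^2$. Write $\Delta u=\alpha+\beta$, where $\alpha=u(xy)-u(xz)$ and $\beta=u(zw)-u(yw)$. Multiply (5) by $u(xy)$, average over $y$, and use the exchange $y\leftrightarrow z$. This gives
$$\varepsilon\sigma_x\ge\tfrac12\operatorname*{avg}_{y,z,w}\gamma(\alpha+\beta)\alpha\ge\tfrac14\operatorname*{avg}_{y,z,w}\gamma(\alpha^2-\beta^2).$$
The zero row sum at $x$ gives $\operatorname{avg}\alpha^2=2\sigma_x^2+2\sigma_x^2/(n-2)\ge2\sigma_x^2$. Also $\operatorname{avg}\beta^2\le\frac{4n}{n-2}\|u\|^2\le8\varepsilon^2/\kappa^2$. Therefore
$$\tfrac12\kappa\sigma_x^2\le\varepsilon\sigma_x+2\varepsilon^2/\kappa^2,$$
and solving this quadratic inequality gives $\sigma_x\le4\varepsilon\kappa^{-3/2}$.

*Step 3: one entry.* Fix $x,y$. Put $\bar\gamma=\operatorname{avg}_{z,w}\gamma\ge\kappa$ and $\zeta=u(zw)-u(xz)-u(yw)$. By Steps 1 and 2,
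$$\Big(\operatorname*{avg}_{z,w}\zeta^2\Big)^{1/2}\le\sqrt6\,\|u\|+\sqrt{3/2}\,(\sigma_x+\sigma_y)\le13\varepsilon\kappa^{-3/2}.$$
Equation (5) reads $\bar\gamma\,u(xy)=\eta(xy)-\operatorname{avg}_{z,w}\gamma\zeta$. By the Cauchy–Schwarz inequality and $\gamma^2\le\gamma$,
$$|u(xy)|\le\frac\varepsilon{\bar\gamma}+\frac{13\varepsilon\kappa^{-3/2}}{\sqrt{\bar\gamma}}\le14\varepsilon\kappa^{-2}.\qquad\square$$

*Proof of Theorem 7(2)* Starting from $g=0$, iterate
$$g\leftarrow g-\tfrac13\big(F(g)-\Pi\hat A\big).$$
By the symmetrization in Step 1, $F$ is the gradient on $V$ of $\frac14\operatorname{avg}\Psi(\Delta g)$, where $\Psi'=\psi$. Its Jacobian is therefore symmetric, with eigenvalues in $[\kappa,3]$ by Lemma 9. So the iteration is a contraction of $V$ with factor $1-\kappa/3$, and it converges to the unique $\hat g\in V$ with $F(\hat g)=\Pi\hat A$.

Since $F(0)=0$, Lemma 9 gives $\|\hat g\|\le6/\kappa$. Also $\|\cdot\|_\infty\le n\|\cdot\|$. After $\lceil3\kappa^{-1}\log(60n/(\kappa f))\rceil$ steps, the iterate $g$ is therefore within $f/10$ of $\hat g$ in every entry. Each step costs $O(n^4)$, and the number of steps is polynomial because $m\ge e^{4D}/f^2$.

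Apply Lemma 8 with $\varepsilon=f\kappa^2/840$. Since $\Pi A=A$, we have $\|F(\hat g)-F(\Pi h)\|_\infty\le6\varepsilon$, and Lemma 9 gives $\|\hat g-\Pi h\|_\infty\le f/10$. Thus $|\Delta g-\Delta h|\le4f/5$ on every quadruple.

If $T$ displays $ab|cd$, then $h(ab)+h(cd)$ exceeds the corresponding sum for either other pairing by at least $f$. Hence the pairing with the largest sum under $g$ is correct for every quartet, and we build the tree from these quartets. □

**A lower bound for all methods** We use a tree made of many three-species clades, as in the lower bound for ASTRAL on complete data in [10], together with Fano's inequality.

*Proof of Theorem 7(3)* Put $k=\lfloor n/3\rfloor$. If $D<\infty$, let $L=D/4$. If $D=\infty$, choose a finite $L\ge1$ with $e^{-L}\pi_2\le\pi_3$.

Take a rooted binary tree with $n-2k$ tips, depth at most $\lceil\log_2n\rceil$ edges, and internal branches of length $f$. Replace $k$ of its tips by clades $((x_i,y_i){:}f,\,z_i)$, each on a stem of length $L$. Call the result $\mathcal T_0$, and let $\mathcal T_i$ be obtained by exchanging $y_i$ and $z_i$. All internal vertices have depth at most $L+f\lceil\log_2n\rceil\le D/2$, so these trees lie in $\mathcal C(n,f,D)$. Their unrooted topologies are distinct.

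Let $P_i$ be the law of one observed gene under $\mathcal T_i$. We bound the Kullback–Leibler divergence $\mathrm{KL}(P_i\|P_0)$ by conditioning on $Y$. The conditional laws agree if $|Y|\le3$ or if $Y$ contains at most one of $x_i,y_i,z_i$.

Otherwise, consider the topological forest formed by the lineages of this clade at the top of its stem. Under both species trees, the observed gene tree is generated from that forest by the same random rule. The conditional divergence is therefore at most the divergence between the two forest laws, which is at most their $\chi^2$ divergence.

*Case 1: two of the three species are present.* The probabilities $q,q'$ that they fail to coalesce lie in $\{e^{-L},e^{-L-f}\}$. Hence
$$\chi^2=\frac{(q-q')^2}{q'(1-q')}\le\frac{e^{-2L}f^2}{e^{-L-1}(1-e^{-1})}\le5e^{-L}f^2.$$

*Case 2: all three are present.* Drop the index $i$. Let $\nu$ be the forest law when three separate lineages enter the stem. Let $\nu_{xy}$ be the law when $x$ and $y$ have already coalesced, and define $\nu_{xz}$ similarly. The forest laws under $\mathcal T_0$ and $\mathcal T_i$ are
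$$e^{-f}\nu+(1-e^{-f})\nu_{xy}\qquad\text{and}\qquad e^{-f}\nu+(1-e^{-f})\nu_{xz}.$$
The law $\nu_{xy}$ gives mass $e^{-L}$ to the forest $\{(x,y),z\}$ and mass $1-e^{-L}$ to the tree $((x,y),z)$. Since $L\ge1$, the masses of these outcomes under $\nu$ satisfy
$$\tfrac12(e^{-L}-e^{-3L})\ge\tfrac17e^{-L},\qquad\tfrac13\big(1-\tfrac32e^{-L}+\tfrac12e^{-3L}\big)\ge\tfrac17.$$
So $\nu_{xy}\le7\nu$, and likewise $\nu_{xz}\le7\nu$. Summing over forests,
$$\chi^2\le e^ff^2\sum\frac{\nu_{xy}^2+\nu_{xz}^2}{\nu}\le14ef^2\le39f^2.$$

Together with $|Y|\ge4$, Case 1 has probability at most $3\pi_2$ and Case 2 has probability $\pi_3$. Therefore
$$\mathrm{KL}(P_i\|P_0)\le J:=39f^2(\pi_3+e^{-L}\pi_2).$$
Choose $i$ uniformly from $\{1,\dots,k\}$. The mutual information between $i$ and the $m$ genes is at most $mJ$. By Fano's inequality [20], any method succeeds with average probability at most $(mJ+\log2)/\log k$. Since $k\ge16$ and $k\ge\sqrt n$, success probability $1/2$ requires $mJ\ge\frac14\log k\ge\frac18\log n$. □

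**Corollary 10** *Under $M_{iid}$ with $n\ge48$, $p\ge1/n$ and $f\le1$, let $m^*$ be the least number of genes with which some method succeeds with probability at least $1/2$ throughout $\mathcal C(n,f,D)$.*

*(1) If $D=\infty$, then $m^*=\Theta(f^{-2}p^{-3}\log n)$.*

*(2) If $4\le D<\infty$ and $f\lceil\log_2n\rceil\le D/4$, then $m^*=\Theta(f^{-2}p^{-2}\log n)$, with constants depending only on $D$.*

*Proof* Here $\pi_2=p^2\Pr(\mathrm{Bin}(n-2,p)\ge2)$ and $\pi_3=p^3\Pr(\mathrm{Bin}(n-3,p)\ge1)$. Both binomial probabilities are bounded below by a positive absolute constant when $p\ge1/n$. Now apply Theorem 7. □

**Comparison with topological scores** The scores optimized by ASTRAL and Asteroid depend on a candidate tree only through its unrooted topologies on the species sets of the genes. The usual terrace argument [8, 9] limits every such score.

**Proposition 11** *Suppose deletion is exchangeable and $T$ has a clade of three species. For any score of this kind, the unrooted topology of $T$ is the unique optimum with probability at most $m\pi_3$.*

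*Proof* With probability at least $1-m\pi_3$, no gene with four or more species contains the whole clade. Rearranging the clade then changes the unrooted topology of $T$ but none of its restrictions to the genes, so the score is unchanged. □

For example, take $D=4$ and $f=1/\lceil\log_2n\rceil$. Under $M_{iid}$ with $p=n^{-1/2}$, Theorem 7(2) recovers every tree in the class with high probability from $O(n\log^3n)$ genes. On the trees constructed above, ASTRAL needs $\Omega(n^{3/2})$ genes before the true tree is its unique optimum with constant probability. If instead each gene contains four uniformly chosen species, the two numbers are $O(n^2\log^3n)$ and $\Omega(n^3)$.

## Discussion

Theorem 3 measures what coalescent branch lengths add to topological information. A set of rooted triples displayed by a binary tree $T$ determines it exactly when each internal branch is distinguished by one of them [21]. In our notation, $\Gamma(T,\mathcal B)$ must then contain every internal branch of $T$ as an edge. Under the MSC, any connected graph is enough.

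The closest deterministic work concerns lassos [22, 23], in which a tree is recovered from the exact distances between some pairs of leaves. Gene tree topologies give only differences of depths, with an unknown offset for each covered set. Lemmas 4 and 5 determine these offsets and the topology together.

Theorem 7(2) is compatible with the $\Omega(n^3)$ bound of [11], where the label of a quartet does not depend on branch lengths. Under the MSC, the discordance itself carries the information that allows fewer quartets to suffice. Tree reconstruction from triples with distance-dependent noise has also been studied, under a different model, in [24].

The results have several limits. The necessity statement in Theorem 3 concerns the rooted tree with its branch lengths, or the rooted topology when polytomies are admitted as alternatives. We do not claim that connectivity is necessary for identifying the topology alone among binary trees. For unrooted gene trees with covered quartets that extend to no covered set of five, we give only sufficient conditions. All the results assume true gene trees and deletion independent of them; with arbitrary dependence, no method is consistent [4, Theorem 3].

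## Conclusions

Full subset coverage is considerably more than consistent species tree estimation requires. In the setting of Theorem 3, the exact requirement is that one graph on the internal vertices be connected. Under exchangeable deletion, the worst-case number of genes is governed by the co-occurrence of triples of species, and for trees of bounded diameter by the co-occurrence of pairs.

Two mathematical questions remain open. One is the exact coverage condition when unrooted genes contain only four species. The other is the correct constant in the exponent of $D$, which Theorem 7 places between $1/4$ and $4$. The behavior of the new estimators on estimated gene trees has yet to be studied.

## Abbreviations

*i.i.d.*: Independent and identically distributed; KL: Kullback–Leibler; lca: Lowest common ancestor; MSC: Multi-species coalescent
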